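\documentclass[prl,aps,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,bbm,times}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Quantum support vector machine from coin tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum support vector machine of Rebentrost, Mohseni, and Lloyd trains on $M$ vectors of dimension $N$ in time $O(\kappa^3\epsilon^{-3}\log MN)$, where $1/\kappa$ is an eigenvalue cutoff and $\epsilon$ is the accuracy. In this work, we give a short proof of this result, including the offset, the cutoff, and the classification stage. A swap and a reflection turn the training matrix into a coin whose bias is an eigenvalue. The algorithm tosses this coin coherently and divides by the average outcome. Its analysis needs only tail bounds for independent coins and amplitude amplification.
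\end{abstract}

\maketitle

A least-squares support vector machine (SVM) learns a binary classifier by solving one linear system built from the inner products of the training data \cite{SV}. Rebentrost, Mohseni, and Lloyd (RML) showed that a quantum computer can solve this system, restricted to its large eigenvalues, in time logarithmic in the size of the data \cite{RML}. Their argument combines density matrix exponentiation \cite{LMR}, a product formula, and the phase estimation and filtering analysis of Harrow, Hassidim, and Lloyd \cite{HHL}. The standard route today is to block-encode the matrix and call a linear system solver \cite{Survey}. One constructs a bounded polynomial approximation of the filtered inverse and implements it by singular value transformation \cite{GSLW}, or uses a Chebyshev expansion if no cutoff is needed \cite{CKS}. Recent simplified solvers \cite{Dalzell,KT,Shang} assume that there are no small nonzero singular values. They rest, respectively, on singular value transformation, Hamiltonian simulation, and Lindbladian simulation.

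In this paper, we obtain the RML run time with no Hamiltonian simulation, Fourier transform, or signal processing, and without constructing an approximating polynomial. We produce independent $\pm1$ coins whose mean is an eigenvalue and apply the discontinuous function ``invert if large, discard if small'' to their average. The filter does not have to be designed, because it is just the probability that the average is large. The same coins perform the classification.

The individual tools are known. The swap identity and the product of two reflections are from qubitization \cite{LC}. Repeated tests as a source of coins go back to \cite{Kitaev,MW}, the pattern of estimating, rotating, and uncomputing is from \cite{HHL}, and averaging a function over coin tosses is Bernstein's idea \cite{Bernstein}. The closest technique is that of Shang \emph{et al.}\ \cite{FF}, who run $T$ tests at a cost of about $\sqrt T$ to estimate eigenvalues and amplitudes; see also \cite{SaVi,CKS}. Our contribution is to combine these tools into an elementary proof of the filtered inversion. Everything is derived below, apart from textbook tail bounds and amplitude amplification.

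\emph{Least-squares support vector machine.$-$}
Given vectors $\vec x_1,\dots,\vec x_M\in\mathbbm R^N$, labels $y_j=\pm1$, and a parameter $\gamma>0$, the training problem is
\begin{equation}\label{eqF}
F\begin{pmatrix}b\\ \vec\alpha\end{pmatrix}=\begin{pmatrix}0\\ \vec y\end{pmatrix},
\qquad
F=\begin{pmatrix}0&\vec 1^{\,T}\\ \vec 1&K+\gamma^{-1}\mathbbm 1\end{pmatrix},
\end{equation}
with $K_{jk}=\vec x_j\cdot\vec x_k$. A query $\vec x$ is assigned the sign of $b+\sum_k\alpha_k\,\vec x_k\cdot\vec x$. We index $F$ by $0,\dots,M$. As in \cite{RML}, $\hat F=F/\tr F$ is taken to satisfy $\|\hat F\|\le1$. Its eigenvalues, which have both signs, are $\lambda_j$, with orthonormal eigenvectors $\ket{u_j}$.

We use the input model of \cite{RML}. Write $\ket{\vec x}$ for the unit vector along $\vec x$. The query state $\ket{\vec x}$ and the states
\[
\ket\chi=\frac1{\sqrt{\tr K}}\sum_{j=1}^M|\vec x_j|\,\ket j\ket{\vec x_j},\qquad
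\ket y=\frac1{\sqrt M}\sum_{j=1}^My_j\ket j
\]
are prepared by circuits of cost $O(\log MN)$. These may be controlled and inverted, as with quantum RAM. The numbers $|\vec x|$ and $\tr K$ are known, and one- and two-qubit gates have unit cost. Appendix A treats access through individual vectors and norms, with $\tr K$ unknown.

Fix an accuracy $0<\epsilon\le1/2$ and a cutoff $\epsilon_K=1/\kappa\le1$. RML take $\epsilon_K$ to be a constant, in order to exclude eigenvalues of order $1/M$. We allow any $\epsilon_K\ge1/{\rm poly}(MN)$, and Appendix B discusses smaller values. A \emph{filter} is a function $\theta$ with values in $[0,1]$ that equals $1$ for $|\lambda|\ge\epsilon_K$ and $0$ for $|\lambda|\le(1-\epsilon)\epsilon_K$. This transition band lies inside the band $[\epsilon_K/2,\epsilon_K]$ used in \cite{HHL}. The trained machine is the unit vector $\ket{b,\vec\alpha}=b\ket0+\sum_k\alpha_k\ket k$ along
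\begin{equation}\label{eqv}
\ket v=\frac{\epsilon_K}2\sum_j\frac{\theta(\lambda_j)}{\lambda_j}\langle u_j|y\rangle\ket{u_j},
\end{equation}
where terms with $\theta=0$ are omitted. If all $|\lambda_j|\ge\epsilon_K$, this is the normalized solution of Eq.~(\ref{eqF}). We assume no spectral gap.

The count of $O(\kappa)$ repetitions in \cite{RML} presupposes that the cutoff does not remove almost all of $\ket y$. Explicitly, for a given constant $0<\beta\le1$,
\begin{equation}\label{eqbeta}
\sum_{|\lambda_j|\ge\epsilon_K}|\langle u_j|y\rangle/\lambda_j|^2\ge\beta^2 .
\end{equation}
It suffices that the retained eigenvectors carry weight $\beta^2$ of $\ket y$. For every filter we then have $\|v\|\ge a\equiv\beta\epsilon_K/2$.

We prove the following two statements.

(i) \emph{For some filter $\theta$, a pure state within distance $\epsilon$ of $\ket{b,\vec\alpha}$ can be prepared in expected time $O(\kappa^3\epsilon^{-3}\log MN)$.}

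(ii) \emph{At $O(1/\epsilon)$ times this cost, the decision value
\begin{equation}\label{eqmu}
\mu=\frac{b+\sum_k\alpha_k\,\vec x_k\cdot\vec x}{\sqrt{1+|\vec x|^2\,\tr K}}
\end{equation}
can be estimated within $O(\epsilon)$ with probability at least $2/3$.}

The sign of $\mu$ is the class of $\vec x$. For unit training vectors, $\mu$ is exactly the overlap measured in \cite{RML}. Appendix A compares the two for general norms.

\emph{Coin tosses with the kernel matrix.$-$}
Let $\ket e=M^{-1/2}\sum_{j=1}^M\ket j$, and consider the four bipartite states
\begin{gather*}
\ket{\chi_1}=\ket\chi,\qquad
\ket{\chi_2}=\frac1{\sqrt M}\sum_{j=1}^M\ket j\ket j,\\
\ket{\chi_{3,4}}=\frac{\ket0\pm\ket e}{\sqrt2}\,\ket0 .
\end{gather*}
Let $\rho_i$ be the reduced state of the first half of $\ket{\chi_i}$. Then $\rho_1=K/\tr K$, the state $\rho_2$ is maximally mixed on $1,\dots,M$, and $\rho_3-\rho_4=\ket0\bra e+\ket e\bra0$. Hence
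\[
F=w_1\rho_1+w_2\rho_2+w_3\rho_3-w_4\rho_4,
\]
with $w_1=\tr K$, $w_2=M/\gamma$, and $w_3=w_4=\sqrt M$. The total weight is $w=\tr F+2\sqrt M$. Since $\sqrt M=\|F\ket0\|\le\tr F$, the ratio $\sigma=\tr F/w$ lies in $[1/3,1]$.

Attach to the system an environment in the state $\ket g=\sum_i\sqrt{w_i/w}\,\ket i\ket{\chi_i}$. Let $S$ swap the system with the first half of $\ket{\chi_i}$, and let $U$ be $S$ followed by a minus sign when $i=4$. Then $U$ is a reflection, meaning $U=U^\dagger=U^{-1}$. For any bipartite state $\ket\psi=\sum_k\ket k\ket{\psi_k}$ we have $\bra j\bra\psi S\ket k\ket\psi=\langle\psi_k|\psi_j\rangle$, which is the $(j,k)$ entry of its reduced state. Therefore
\begin{equation}\label{eqA}
A\equiv\bra gU\ket g=F/w=\sigma\hat F .
\end{equation}

The rest of this section holds for any reflection $U$ and any state $\ket g$, with $A=\bra gU\ket g$. Put $R=\mathbbm 1\otimes(2\ket g\bra g-\mathbbm 1)$, $W=UR$, and $H=(W+W^\dagger)/2$. For every system state $\ket\psi$,
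\begin{equation}\label{eqH}
H\ket\psi\ket g=\tfrac12(\mathbbm 1+R)\,U\ket\psi\ket g=(A\ket\psi)\ket g .
\end{equation}

A \emph{toss} is a Hadamard test of $W$: take a fresh qubit and apply a Hadamard gate, a controlled $W$, and another Hadamard gate. Label the two basis states of the qubit by $s=\pm1$. Outcome $s$ applies $E_s=(\mathbbm 1+sW)/2$, and $E_s^\dagger E_s=(\mathbbm 1+sH)/2$. Making $T$ tosses without measuring gives the isometry $V=\sum_{\vec s}\ket{\vec s}\otimes E_{s_T}\cdots E_{s_1}$.

Let $\bar s$ be the average outcome. For a real function $f$, regard $f(\bar s)$ as a diagonal operator on the coin qubits. All the $E_s$ and their adjoints commute, so
\begin{equation}\label{eqB}
V^\dagger f(\bar s)V=\sum_{\vec s}f(\bar s)\prod_{k=1}^T\frac{\mathbbm 1+s_kH}2=B(H).
\end{equation}
Here the polynomial $B(\xi)=\mathbbm E_\xi f(\bar s)$ is the expectation over $T$ independent classical $\pm1$ coins of mean $\xi$. By Eq.~(\ref{eqH}), $B(H)\ket\psi\ket g=(B(A)\ket\psi)\ket g$. For such coins, Hoeffding's inequality \cite{Hoeffding} reads
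\begin{equation}\label{eqHoeff}
{\Pr}_\xi\big[\,|\bar s-\xi|\ge t\,\big]\le2e^{-Tt^2/2}.
\end{equation}

Most of the $T$ calls to $W$ can be saved, as in \cite{FF}. Between the two layers of Hadamard gates, the coins are in the uniform superposition of all strings $z\in\{0,1\}^T$, and the circuit applies $W^{|z|}$, where $|z|$ is the number of ones. Let $T$ be even, $0<\delta<1$, and $m=\lceil\sqrt{T\ln(3/\delta)}\,\rceil$. Apply instead $W^{|z|-T/2+m}$ if this exponent lies in $[0,2m]$, and do nothing otherwise. Call the resulting isometry $\tilde V$.

By Eq.~(\ref{eqHoeff}) with $\xi=0$, the exceptional strings form a fraction at most $2e^{-2m^2/T}\le\delta^2/4$. Thus $\|\tilde V-W^{m-T/2}V\|\le\delta$. The fixed power of $W$ cancels in Eq.~(\ref{eqB}), so for $|f|\le1$,
\begin{equation}\label{eqtrunc}
\|\tilde V^\dagger f(\bar s)\tilde V-B(H)\|\le2\delta .
\end{equation}
The circuit for $\tilde V$ uses $2m$ controlled calls to $W$ and $O(T+m)$ gates for counting (Appendix B).

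\emph{Quantum training.$-$}
The cutoff for $A$ is $c=\sigma\epsilon_K$. Set $\eta=\epsilon/8$ and $\delta=\epsilon a/16$, and let $T$ be the least even integer with $T\ge2(\eta c)^{-2}\ln(2/\delta)$. Take
\begin{equation}\label{eqf}
f(\bar s)=\begin{cases}c/(2\bar s),&|\bar s|\ge(1-\eta)c,\\ 0,&\text{otherwise},\end{cases}
\end{equation}
so that $|f|\le2/3$. The training circuit has three steps.
\begin{enumerate}
\item Prepare $\ket y\ket g$ and toss the coins with $\tilde V$.
\item Rotate a flag qubit to $f(\bar s)\ket0+\sqrt{1-f(\bar s)^2}\,\ket1$.
\item Undo the tosses and the preparation of $\ket g$.
\end{enumerate}
The circuit succeeds if every register other than the system is zero. Its successful component is
\begin{equation}\label{eqvt}
\ket{\tilde v}=\bra g\tilde V^\dagger f(\bar s)\tilde V\ket y\ket g .
\end{equation}
The error analysis below shows that, for a suitable filter,
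\begin{equation}\label{eqmain}
\|\tilde v-v\|\le\tfrac12\epsilon\|v\| .
\end{equation}
It follows that $n\equiv\|\tilde v\|\ge3a/4$, and that $\ket{\tilde v}/n$ is within $2\|\tilde v-v\|/\|v\|\le\epsilon$ of $\ket{b,\vec\alpha}$.

To extract this state, we use amplitude amplification \cite{BBHT,BHMT}. Each round uses the circuit, its inverse, and two reflections. With $n=\sin\varphi$, applying $k$ rounds turns the successful component into $\sin((2k+1)\varphi)\ket{\tilde v}/n$. Choose $k$ uniformly from $0,\dots,D-1$, where $D=\lceil2/a\rceil=O(\kappa)$. Since $n\le2/3$, we have $\sin2\varphi\ge n\ge1/D$. The success probability is therefore $\frac12-\frac{\sin4D\varphi}{4D\sin2\varphi}\ge\frac14$. Repeating until success takes $O(\kappa)$ runs of the circuit on average.

\emph{Classification.$-$}
The decision value is the overlap of $\ket{b,\vec\alpha}\ket{\vec x}$ with the unit vector
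\begin{equation}\label{eqphi}
\ket\phi=\frac{\ket0\ket{\vec x}+|\vec x|\sqrt{\tr K}\,\ket\chi}{\sqrt{1+|\vec x|^2\,\tr K}} .
\end{equation}
Let $\ket\Psi$ be the full output of the unamplified training circuit, together with $\ket{\vec x}$. Let $\ket\Phi$ be $\ket\phi$ with all other registers zero. Then $q={\rm Re}\langle\Phi|\Psi\rangle$ satisfies $|q/n-\mu|\le\epsilon$, so it suffices to estimate $q$ and $n$.

Both come from expectation values of reflections. The number $q$ is the expectation of Pauli $X$ on the first qubit of $(\ket0\ket\Phi+\ket1\ket\Psi)/\sqrt2$. The number $2n^2-1$ is the expectation in $\ket\Psi$ of the reflection about the success subspace. For each of them, apply the coin construction with a one-dimensional system, so that $A$ is that number. Measure $T'$ coins, where $T'$ is the least even integer with $T'\ge10/(\epsilon a)^2$.

A coin of mean $\xi$ has variance $1-\xi^2$, which is at most $1$ in the first case and at most $4n^2$ in the second. By Chebyshev's inequality we obtain $q$ within $\epsilon a$ and $n^2$ within $\epsilon an$, each with probability at least $9/10$. Using $\tilde V$ with error parameter $1/20$ changes each of these probabilities by at most $1/20$. Since $n\ge3a/4$ and $|q|\le n$, the estimates give $q/n$ within $O(\epsilon)$ with probability at least $7/10$. The cost is $O(\sqrt{T'})=O(\kappa/\epsilon)$ runs of the training circuit and $O(\kappa^2/\epsilon^2)$ further gates.

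\emph{Eigenvalue filter and error analysis.$-$}
It remains to prove Eq.~(\ref{eqmain}) and to add up the costs. Fix $\lambda\in[-1,1]$, and toss $T$ classical coins of mean $\xi=\sigma\lambda$. Let $G$ be the event $|\bar s-\xi|<\eta c$. By Eq.~(\ref{eqHoeff}) and the choice of $T$, it fails with probability at most $\delta$. Define
\begin{equation}\label{eqtheta}
\theta(\lambda)={\Pr}_\xi\big[\,|\bar s|\ge(1-\eta)c\ \big|\ G\,\big].
\end{equation}
This equals $1$ if $|\xi|\ge c$ and $0$ if $|\xi|\le(1-2\eta)c$, so it is a filter. Write $h(\lambda)=\epsilon_K\theta(\lambda)/(2\lambda)$, with $h(0)=0$. Then $\ket v=h(\hat F)\ket y$.

Whenever $G$ holds and $f(\bar s)\ne0$, we have $|\xi/\bar s-1|\le\eta/(1-\eta)\le2\eta$. That is, $f(\bar s)$ equals $c/(2\xi)=\epsilon_K/(2\lambda)$ up to relative error $2\eta$. Averaging, $\mathbbm E_\xi[f(\bar s)\,|\,G]$ is within $2\eta|h(\lambda)|$ of $h(\lambda)$. Removing the conditioning changes the expectation by at most $2\delta$, because $|f|\le1$. Hence
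\begin{equation}\label{eqscalar}
|B(\sigma\lambda)-h(\lambda)|\le2\eta|h(\lambda)|+2\delta .
\end{equation}
Expanding $\ket y$ in the eigenbasis of $\hat F$ gives $\|B(A)\ket y-\ket v\|\le2\eta\|v\|+2\delta$. By Eqs.~(\ref{eqtrunc}) and (\ref{eqvt}), $\ket{\tilde v}$ is within $2\delta$ of $B(A)\ket y$. Therefore
\[
\|\tilde v-v\|\le2\eta\|v\|+4\delta=\tfrac14\epsilon\,(\|v\|+a)\le\tfrac12\epsilon\|v\|,
\]
which is Eq.~(\ref{eqmain}).

For the run time, put $L=\ln(\kappa/\epsilon)$. Then $T=O(\kappa^2\epsilon^{-2}L)$ and $m=O(\kappa\epsilon^{-1}L)$. One call to $W$ costs $O(\log MN)$, so one run of the training circuit costs $O(m\log MN+T)$. The $O(\kappa)$ runs cost
\begin{equation}\label{eqtime}
O\big(\kappa^2\epsilon^{-1}L\log MN+\kappa^3\epsilon^{-2}L\big).
\end{equation}
In the first term use $L\le\kappa/\epsilon$. In the second use $L\le\ln\kappa+1/\epsilon=O(\epsilon^{-1}\log MN)$. Both terms are then $O(\kappa^3\epsilon^{-3}\log MN)$. Classification costs $O(1/\epsilon)$ times as much. This proves (i) and (ii).

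If $\beta$ is not constant, the same proof gives the training cost (\ref{eqtime}) multiplied by $1/\beta$, with $L=\ln(\kappa/(\epsilon\beta))$.

\emph{Nonlinear kernels.$-$}
As observed in \cite{RML}, the kernel $(\vec x_j\cdot\vec x_k)^d$ is the linear kernel of the tensor powers $\vec x_j^{\,\otimes d}$. Their states take $d$ oracle calls each, and their norms are $|\vec x_j|^d$. The proof uses the training vectors only through $\ket\chi$. With the same access to the norm-weighted superposition, which is automatic for unit vectors, (i) and (ii) hold for this kernel at $O(d)$ times the cost.

\emph{Conclusion.$-$}
We have derived the quantum SVM from two exact identities, Eqs.~(\ref{eqA}) and (\ref{eqB}), and the concentration of independent coins. The first identity handles the kernel, the regularizer, and the offset together. The second supplies a bounded polynomial along with its circuit, so that inversion and filtering reduce to the single estimate (\ref{eqscalar}). The gain is in simplicity: singular value transformation achieves a better dependence on the accuracy with fewer qubits \cite{GSLW}. We make no claim of an exponential advantage, since classical algorithms with comparable sampling access are now known to avoid a polynomial dependence on $M$ and $N$, at the price of much higher powers of $\kappa$ \cite{Chia}.

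\section{Appendix A: Norms and the trace of the kernel matrix}

Suppose that we only have oracles for $\ket{\vec x_j}$, $|\vec x_j|$, and $y_j$, and a bound $r\ge\max_j|\vec x_j|$. Starting from $\ket e$, a constant number of calls and a rotation conditioned on the norm give
\[
\ket{\chi'}=\frac1{\sqrt M}\sum_{j=1}^M\ket j\ket{\vec x_j}
\Big(\tfrac{|\vec x_j|}r\ket0+\sqrt{1-\tfrac{|\vec x_j|^2}{r^2}}\,\ket1\Big).
\]
The part in which the last qubit is $0$ equals $\sqrt p\,\ket\chi$, with $p=\tr K/(Mr^2)$. Obtaining $\ket\chi$ in this way from $O(1)$ calls, as \cite{RML} assumes, means that $p=\Omega(1)$.

In $\ket g$, use $\ket{\chi'}$ in place of $\ket{\chi_1}$, with the known weight $w_1=Mr^2$. Add one more qubit in the state $\ket0$, and let $U$ also flip it when the last qubit of $\ket{\chi'}$ is $1$. Then $U$ is still a reflection, and the unwanted part of $\ket{\chi'}$ contributes nothing to $\bra gU\ket g$. Hence $A=F/w$ holds exactly, with $w$ known and $\sigma=\Omega(1)$.

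The trace is now needed only to locate the cutoff $c$. Estimating $p$ from $O(\epsilon^{-2})$ samples gives, with any desired constant confidence, a value $c'\in[(1-\epsilon/2)c,c]$. With $c'$ in place of $c$, Eq.~(\ref{eqtheta}) is still a filter, because $(1-2\eta)c'\ge(1-\epsilon)c$. The vector $\ket v$ is rescaled by $c'/c\ge3/4$, so the proof applies with $3a/4$ in place of $a$. In Eq.~(\ref{eqphi}), replace $\ket\chi$ by $\ket{\chi'}$ and $\tr K$ by $Mr^2$. This multiplies $\mu$ by a positive factor of order one.

Finally, we compare Eq.~(\ref{eqmu}) with the overlap $\mu_0$ measured in \cite{RML}. It has the same numerator and the denominator $\sqrt{N_u(1+M|\vec x|^2)}$, where $N_u=b^2+\sum_k\alpha_k^2|\vec x_k|^2$. That test first multiplies each $\alpha_k$ by $|\vec x_k|$, a step counted there at constant cost. The step is a post-selection of amplitude $\sqrt{N_u}/r_1$, with $r_1=\max(1,r)$. Since $1+|\vec x|^2\tr K\le r_1^2(1+M|\vec x|^2)$, we have $|\mu|\ge|\mu_0|\sqrt{N_u}/r_1$. Thus $|\mu|=\Omega(|\mu_0|)$ whenever that post-selection has constant amplitude.

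\section{Appendix B: Cost of counting the coins}

A binary tree of adders counts the ones among $T$ qubits. Level $i$ has $O(T/2^i)$ adders of $O(i)$ gates, for a total of $O(T)$. A binary tree of Toffoli gates, also of size $O(T)$, converts the count into $T+1$ indicator bits, one for each possible value. For $\tilde V$, the indicators of the exponents $2m,2m-1,\dots,1$ are added in turn to a control bit, with one controlled $W$ after each. For the flag, each indicator controls one rotation through the known angle $\arccos f(\bar s)$. All scratch bits are then uncomputed. The reflections about all-zero states are trees of Toffoli gates of size $O(T+\log MN)$.

With control bits copied by trees of CNOT gates, all of these trees have depth $O(\log^2T+\log MN)$. The flag rotations are diagonal in a common basis, so they run in parallel once the flag is copied in that basis. One run of the training circuit therefore has depth $O(m\log MN)$. If run time is measured by depth, the second term of Eq.~(\ref{eqtime}) disappears. The restriction $\epsilon_K\ge1/{\rm poly}(MN)$ was used only to bound that term, so in this measure the result holds for every cutoff.

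\end{document}
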